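# A Short Proof and a Correction of the Learning Theorem for Pseudo Independent Submodels

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Xiang state that their multi-link search algorithm ML, looking ahead by up to $k$ links, returns an I-map whenever each embedded pseudo independent (PI) submodel has at most $k$ colored links. We show that this statement is false for every $k\ge2$, even for strictly positive distributions whose PI submodels have two colored links each. It therefore cannot be proved at its printed strength. We prove a corrected theorem from one loop invariant and one factorization identity. The invariant alone also yields the original conclusion from the two premises that the original proof takes for granted. The correction changes both the hypothesis and the requirement on the lookahead, and we show that neither change suffices alone.

## 1 INTRODUCTION

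In a *pseudo independent* (PI) model, variables can be dependent as a group although some pairs of them are independent. A search that adds one link at a time can miss such groups [9], which led Xiang, Wong and Cercone [10] to add several links at once. Hu and Xiang [4] observed that nested groups require the search to backtrack, and designed the algorithm ML to do so. Their main theorem [4, Theorem 5] makes the following claim.

> **(HX)** If no embedded PI submodel of a PI model has more than $k$ colored links, then ML with parameter $k$ outputs an I-map of the model.

Their argument is an induction on $k$, with cases according to whether one submodel contains another. It uses two premises without proof: that the first single link search finds all black links, and that a submodel with $j$ colored links still to be learned is found by looking ahead $j$ links. We know of no other proof of (HX).

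Both premises can fail, and so can (HX). What we prove is therefore not (HX) itself. We prove that its conclusion follows from those premises, and we prove a corrected theorem with an implementation that meets its requirements. Neither proof needs induction on $k$ or an analysis of nesting, because we look only at the graph on which ML stops.

Arguing from the final graph is a familiar method. Chickering and Meek [2] use it for Bayesian networks, and Auvray and Wehenkel [1] for chordal graphs. Xiang et al. [8] extend the analysis of multi-link search to interacting submodels. Margaritis [7] and Lee et al. [6] treat parity-like dependence in Markov blanket discovery, with different algorithms and hypotheses.

Section 2 fixes terminology and section 3 describes the algorithm. Section 4 contains the proofs. Section 5 gives the counterexamples.

## 2 BACKGROUND

A *probabilistic domain model* (PDM) is a distribution $P$ over a finite set $N$ of variables, each with finitely many values. We write $P(S)$ for the marginal over $S\subseteq N$ and $A\perp B\mid C$ for conditional independence. Probabilities are taken to be known exactly, and may be zero.

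An undirected graph on $N$ is an *I-map* if $A\perp B\mid C$ whenever $C$ separates $A$ from $B$. Adding links to an I-map gives an I-map. A set *lacks $j$ links* if exactly $j$ of its pairs are unlinked, and is *complete* if it lacks none. The next two definitions follow [4].

**Definition 1 (Dependence)** *A set $S$ with $|S|\ge2$ is* **collectively dependent** *if it cannot be split into disjoint sets $A,B,C$, with $A$ and $B$ nonempty, such that $A\perp B\mid C$. A set is* **generally dependent** *if it has no such split with $C=\emptyset$.*

In particular, a pair is collectively dependent exactly when it is marginally dependent.

**Definition 2 (PI submodel)** *A* **PI submodel** *is a collectively dependent set $S$ with $|S|\ge3$, partitioned into two or more generally dependent blocks, such that any two variables from different blocks are marginally independent. It is* **embedded** *if $S\ne N$, the set $N$ is generally dependent, and the blocks can be enlarged to a partition of $N$ with the same pairwise independence.*

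A *PI model* is a PDM that is itself a PI submodel or has an embedded one. A link of a minimal I-map is *colored* if it joins different blocks of a PI submodel, and *black* otherwise.

## 3 THE LEARNING ALGORITHM

The function $lookahead(j)$ makes repeated passes, each of which tries to add $j$ links. It stops after the first unsuccessful pass and reports whether the graph has changed. For a given PDM, success depends only on $j$ and the current graph. We call a graph *$j$-stable* if such a pass fails on it.

```
Algorithm ML (parameter k ≥ 1)
1  G := the graph on N with no links;  i := 1;
2  while i ≤ k do
3     changed := lookahead(i);
4     if i > 1 and changed then i := 1 else i := i + 1;
5  return G.
```

In [4] this loop is cut into $k$ stages. Stage $j$ starts with $i=j$ and ends with $i=j+1$, where the next stage starts, so both forms make the same calls.

The implementation of $lookahead$ is left open when (HX) is stated. We need one property of it.

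**Definition 3 (Thorough lookahead)** *An implementation is* **thorough** *if, for every $j\ge1$, no collectively dependent set lacks exactly $j$ links in a $j$-stable graph.*

The independence test described at the start of [4, section 3] gives such an implementation when it is applied to all sets. In this **test implementation**, a pass looks for a set $S$ that lacks exactly $j$ links and has an unlinked pair $u,v$ for which $u\perp v\mid S\setminus\{u,v\}$ fails. If there is one, the pass completes it. In a collectively dependent set this independence fails for every pair, so the implementation is thorough. If a decomposable Markov network is wanted, the final graph can be triangulated.

## 4 PROPERTY

What can be said of the graph on which ML stops? The first lemma answers this for every implementation.

**Lemma 4** *ML halts, and its output is $j$-stable for all $j\le k$.*

Proof:

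The counter is reset only after links have been added, so ML halts. Whenever line 2 is reached, $G$ is $j$-stable for all $1\le j<i$. This is vacuous for $i=1$. When $i$ is incremented, the call just finished has left $G$ $i$-stable, and either $i=1$ or the call left $G$ unchanged. The invariant thus persists until $i=k+1$. □

**Lemma 5** *If every collectively dependent set is complete in $G$, then $G$ is an I-map.*

Proof:

We show by induction on $|S|$ that $P(S)$ is a product of nonnegative functions, each depending only on a complete set. If $S$ is complete, one factor suffices. Otherwise $S$ is not collectively dependent, so it splits as in Definition 1, and
$$P(S)=P(A\cup C)\,P(B\cup C)\,P(C)^{-1}.$$
Here we put $0^{-1}=0$, which preserves the rule $(ab)^{-1}=a^{-1}b^{-1}$. The three sets on the right are smaller than $S$, so the induction goes through.

The rest is the standard passage from factorization to separation [5]. Let $Z$ separate $X$ from $Y$. Let $X'$ be the union of the components of $G-Z$ that meet $X$, and let $Y'=N\setminus(X'\cup Z)\supseteq Y$. Every complete set lies in $X'\cup Z$ or in $Y'\cup Z$. Hence $P(N)=f(X',Z)\,g(Y',Z)$, which gives $X\perp Y\mid Z$. □

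A related fact appears in [6]: if $Z$ is a minimal set given which $u$ and $v$ are dependent, then $u$ depends on each member of $Z\cup\{v\}$ given the others. We do not use it.

**Theorem 6** *Let $M$ be a PDM in which each collectively dependent set contains at most $k$ marginally independent pairs. Then ML with parameter $k$ and a thorough lookahead returns an I-map of $M$.*

Proof:

By Lemma 4, no collectively dependent set lacks between $1$ and $k$ links in the output. In particular, every marginally dependent pair is linked. A collectively dependent set can therefore lack only links between marginally independent pairs. There are at most $k$ of these, so it lacks none. Apply Lemma 5. □

Theorem 6 departs from (HX) in two ways. It requires a thorough lookahead. It also counts all marginally independent pairs in all collectively dependent sets, whereas (HX) counts only links between blocks of embedded PI submodels.

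Nesting allows a weaker hypothesis. It suffices that each collectively dependent set has at most $k$ pairs lying in no collectively dependent proper subset. Indeed, a smallest incomplete collectively dependent set could lack only such pairs, which the first sentence of the proof rules out. An extension of this kind is suggested after Theorem 5 in [4]. It may overlap with [8], of which we have seen only the abstract.

If the two premises of the original proof are granted, the original count can be kept and Lemma 4 is all that is needed.

**Proposition 7** *Let $G_M$ be a minimal I-map of $M$ in which each PI submodel has at most $k$ colored links. Suppose that during the run of ML with parameter $k$:*

(A) *the first call of $lookahead(1)$ learns all black links;*

(B) *no graph that has all black links, and misses exactly $j\ge1$ colored links of some PI submodel, is $j$-stable.*

*Then ML returns an I-map of $M$.*

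Proof:

The output has all black links by (A). Each PI submodel misses at most $k$ colored links, and so misses none by (B) and Lemma 4. Thus the output contains $G_M$. □

## 5 IMPLEMENTATION AND COUNTEREXAMPLES

The experiments in [4, section 6] use a different lookahead, which we call the **entropy implementation**. For a chordal graph $G$, order the nodes so that the earlier neighbors $\pi(v)$ of each node $v$ form a complete set. The entropy of the associated network is
$$h(G)=\sum_v H(v\mid\pi(v)).$$
A set of $j$ new links is *legal* if the enlarged graph is chordal and has a clique containing them all. A pass adds a legal set that decreases $h$ the most, provided the decrease exceeds a threshold $\delta\ge0$.

Both counterexamples combine noisy parity distributions [9] by the standard direct product construction [3]. Let $F$ be a family of subsets of $N$, each of size at least two, covering $N$. Independently for each $e\in F$, draw one bit for each member of $e$. Give the string even parity with probability $3/4$, and make it uniform given its parity. The value of a variable $v$ is the tuple of the $d(v)$ bits drawn for it. This defines a strictly positive PDM $M_F$.

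Any proper subset of the bits of $e$ is uniform. All of them together have entropy $|e|-c$, where $c=\frac34\log_2 3-1>0$. Hence
$$H(S)=\sum_{v\in S}d(v)-c\,\bigl|\{e\in F:e\subseteq S\}\bigr|.$$
Substituting into $I(A;B\mid C)=H(A\cup C)+H(B\cup C)-H(A\cup B\cup C)-H(C)$ and into the formula for $h$ gives
$$I(A;B\mid C)=c\,\bigl|\{e\in F: e\subseteq A\cup B\cup C,\ e\text{ meets both }A\text{ and }B\}\bigr|,\tag{1}$$
$$h(G)=\sum_{v\in N}d(v)-c\,\bigl|\{e\in F:e\text{ is complete in }G\}\bigr|.\tag{2}$$
In (2), each complete $e$ is counted once, at its last node. We obtain four facts.

* **(F1)** By (1), a set $S$ with $|S|\ge 2$ is collectively dependent exactly when each of its pairs lies in a member of $F$ contained in $S$. In particular, the marginally dependent pairs are the two-element members of $F$.
* **(F2)** A graph is an I-map exactly when every member of $F$ is complete in it. Necessity follows from (1), since an unlinked pair is separated by the remaining variables. Sufficiency holds because $P$ factorizes over $F$.
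* **(F3)** By (1), $N$ is generally dependent if the minimal I-map is connected.
* **(F4)** Every successful pass completes a previously incomplete member of $F$. This follows from (1) for the test implementation and from (2) for the entropy implementation.

The first example shows that the hypothesis of (HX) is too weak even for a thorough lookahead.

**Proposition 8** *For every $k\ge2$ there is a strictly positive PI model with exactly one PI submodel, which is embedded and has two colored links, on which ML with parameter $k$ does not return an I-map. This holds for both implementations, with any threshold and any breaking of ties.*

Proof:

Let $n=2k+3$, $X=\{x_1,\dots,x_n\}$ and $N=X\cup\{y\}$. Let $F$ consist of the $n+1$ sets
$$\{x_1,x_2\},\ \{x_2,x_3\},\ \dots,\ \{x_{n-1},x_n\},\qquad X,\qquad T=\{x_1,x_2,y\}.$$
By (F1), the only collectively dependent sets of size at least three are $X$ and $T$. The set $X$ is not a PI submodel, since any partition into two or more blocks separates some dependent pair $x_t,x_{t+1}$. The set $T$ is a PI submodel with blocks $\{x_1,x_2\}$ and $\{y\}$, and has two colored links. Its blocks extend to $X$ and $\{y\}$, so by (F3) it is embedded.

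By (F4), at most $n+1$ passes succeed. The output therefore has at most
$$k(n+1)=2k^2+4k<2k^2+5k+3=\binom n2$$
links. So $X$ is incomplete, and by (F2) the output is not an I-map. □

All links within $X$ are black, so premise (A) fails here. In the second example (A) holds and (B) fails, because chordality prevents a submodel from being completed. Auvray and Wehenkel [1, section 3.2] give a related obstruction for single link search.

**Proposition 9** *For every $k\ge2$ there is a strictly positive PI model, satisfying the hypotheses on the model in both (HX) and Theorem 6 with bound $2$, on which ML with parameter $k$ and the entropy implementation does not return an I-map. This holds for any threshold $0\le\delta<c$ and any breaking of ties.*

Proof:

Let $n=k+2$ and take variables $a_t,b_t$, with indices modulo $n$. Let $F$ consist of the pairs $\{a_t,b_t\}$ and the triples $T_t=\{a_t,b_t,a_{t+1}\}$. The minimal I-map is a ring of $n\ge4$ triangles. By (F1), the collectively dependent sets are exactly the members of $F$.

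Each $T_t$ is a PI submodel with blocks $\{a_t,b_t\}$ and $\{a_{t+1}\}$. Enlarging the second block to $N\setminus\{a_t,b_t\}$ and using (F3) shows that it is embedded. Its two colored links are its only marginally independent pairs. Both hypotheses therefore hold.

By (2), the first call of $lookahead(1)$ adds exactly the black links $(a_t,b_t)$. Each successful pass of $lookahead(2)$ then completes one triple. This is legal as long as another triple remains incomplete, since the only cycles are then the completed triangles. So $n-1$ triples are completed.

By (F4), any further successful pass must add the two links missing from the last triple. This closes the cycle $a_1a_2\cdots a_na_1$, which so far has no chord. In a chordal graph a cycle of length $n$ has at least $n-3$ chords, as one sees by splitting it along a chord and using induction. The pass would thus need at least $2+(n-3)=k+1$ links. The last triple is never completed, and by (F2) the output is not an I-map. □

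Like (HX), Theorem 6 does not promise a minimal I-map. A thorough lookahead links every marginally dependent pair, so its output can be much denser than that of the entropy implementation.

Some such cost is unavoidable under the hypothesis of Theorem 6. Let $P$ be a strictly positive Markov chain on $n\ge3$ variables with values $\pm1$ and with all pairs dependent. For small $\varepsilon>0$, put $P'(x)=P(x)+\varepsilon x_1\cdots x_n$. The two distributions have the same proper marginals, and neither has a marginally independent pair. Fix all but two variables at values $r$. The determinant of the remaining $2\times2$ table changes by $\pm\varepsilon P(r)$, so it is nonzero under $P'$ for all sufficiently small $\varepsilon>0$. The only I-map of $P'$ is then the complete graph. Hence a deterministic learner that is correct on $P'$ must, when run on the chain, either consult the full joint distribution or return the complete graph.

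## 6 CONCLUSION

The backtracking in ML ensures that the final graph is stable under every lookahead of size at most $k$. This observation replaces the induction over nested submodels in [4], and gives the original conclusion whenever the premises of that induction hold.

Those premises do not follow from a bound on colored links, and the printed theorem is false. It becomes true when all marginally independent pairs in collectively dependent sets are counted and the lookahead is thorough. Proposition 8 shows that thoroughness alone is not enough, and Proposition 9 shows that the new count alone is not enough. We leave open the problem of finding a natural condition on PI models under which the entropy implementation is correct.
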